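\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\d{{\bf d}}\def\e{{\bf e}}\def\g{{\bf g}}\def\m{{\bf m}}
\def\u{{\bf u}}\def\w{{\bf w}}\def\x{{\bf x}}\def\z{{\bf z}}
\def\1{{\bf 1}}
\def\EB{{\mathbb E}}\def\RB{{\mathbb R}}
\def\IM{{\mathcal I}}\def\FM{{\mathcal F}}\def\OM{{\mathcal O}}
\newcommand{\rms}[1]{\|#1\|_{\rm rms}}

\title{A Short Proof of the Convergence of\\ Memory-Based Distributed SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In memory-based distributed stochastic gradient descent~(M-DSGD), each worker
sends a few coordinates of its update and saves the rest for later. Zhao, Gao
and Li analyze M-DSGD with momentum through a \emph{transformation equation},
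in which an auxiliary sequence takes an SGD step and then drifts because the
learning rate changes. In this paper, we prove their Transformation theorem by
two inequalities and a telescoping sum. We remove the drift before applying
smoothness, so it is never squared. Two hypotheses then become unnecessary, and
the constant decreases to one in which no term can be reduced. The same idea
gives short proofs of their strongly convex, convex and non-convex rates, the
last for every non-increasing learning rate. We also prove their stagewise rate
directly. All constants are at least as good as the original ones.
\end{abstract}

\section{Introduction}
Consider the empirical risk minimization problem
\begin{align}\label{eq:object}
  \min_{\w\in\RB^d}F(\w):=\frac1n\sum_{i=1}^n f(\w;\zeta_i),
\end{align}
with parameter $\w$ and training examples $\zeta_1,\ldots,\zeta_n$. Distributed
SGD solves it by adding up the stochastic gradients of $p$ workers. When $d$ is
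large, sending these gradients is expensive. M-DSGD sends sparse vectors instead
and keeps the unsent coordinates in a local memory~\citep{aji,stich,alistarh}.
\citet{lin} combine this technique with momentum.

\citet{zhao}, abbreviated below as ZGL, give a convergence theory for M-DSGD
with momentum. Their main result, the Transformation theorem, concerns a
sequence $\z_t$ that stays near the iterates $\w_t$ and satisfies
\[
  \z_{t+1}=\z_t-\gamma_t\d_t+\alpha_t\e_t .
\]
Here $\d_t$ is a stochastic gradient at $\w_t$, and we call $\alpha_t\e_t$ the
\emph{drift}. The theorem bounds $\sum_t\gamma_t\EB\|\nabla F(\w_t)\|^2$ as for
ordinary SGD.

The usual tool for such statements is perturbed iterate
analysis~\citep{mania,stich,karimireddy,stichk}, which applies the smoothness
inequality to the whole increment $\z_{t+1}-\z_t$. The arXiv text of ZGL prints
no proofs, but this argument gives exactly their constant, and it is the
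simplest previous route that we know. It is already short, and most of its
estimates concern the drift. We replace those estimates by one use of the
Lipschitz continuity of $F$, which the hypotheses already provide.
Table~\ref{tab:compare} compares the two arguments.

\begin{table}[htb]
\centering
\caption{Treatment of the drift in the Transformation theorem.}\label{tab:compare}
\medskip
\begin{tabular}{|l|c|c|}
\hline
 & usual argument & this paper\\ \hline
first-order bound by $G\|\alpha_t\e_t\|$ & yes & yes\\ \hline
splitting $\|\gamma_t\d_t-\alpha_t\e_t\|^2$ by Young's inequality & yes & no\\ \hline
second moment of $\e_t$ & yes & no\\ \hline
cap $\delta\gamma_t^2\le Q$, to reduce $\gamma_t^4$ to $\gamma_t^2$ & yes & no\\ \hline
last term of the constant & $L(D^2+E^2Q\delta)$ & $LD^2/2$\\ \hline
\end{tabular}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item We give a shorter proof of the Transformation theorem, with fewer
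hypotheses and a smaller constant (Theorem~\ref{thm:transformation}). The proof
uses no lemma.
\item We derive the three rates of ZGL for M-DSGD with momentum, again without
squaring the drift (Theorems~\ref{thm:strong}--\ref{thm:nonconvex}). The
non-convex rate extends from constant to all non-increasing learning rates.
\item We prove the stagewise rate (Theorem~\ref{thm:stage}) without the general
stagewise theorem of \citet{chen}, to which ZGL appeal.
\end{itemize}
The auxiliary sequence is due to ZGL, and our treatment of the SGD step is the
standard one. We use none of their results as an input.

\section{Preliminary}
We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the coordinatewise
product and $\w^*$ for a minimizer of (\ref{eq:object}). For a random vector
$\x$, put $\rms{\x}=(\EB\|\x\|^2)^{1/2}$. This is a norm, with
$\EB\|\x\|\le\rms{\x}$ and $\EB[\|\x\|\|\x'\|]\le\rms{\x}\rms{\x'}$. The
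initial point and all learning rates are deterministic. For a non-smooth
function, $\nabla$ denotes a subgradient.

\begin{definition}[bounded gradient]
$F$ has a $G$-bounded stochastic gradient if, at every $\w$, the sampled
gradient has mean $\nabla F(\w)$ and second moment at most $G^2$.
\end{definition}

By Jensen's inequality, this implies $\|\nabla F(\w)\|\le G$ for all $\w$.
Hence $F$ is $G$-Lipschitz.

\begin{definition}[smooth function]
$F$ is $L$-smooth if $\nabla F$ is $L$-Lipschitz. In that case
$F(\w')\le F(\w)+\nabla F(\w)^T(\w'-\w)+\frac L2\|\w'-\w\|^2$ for all $\w,\w'$.
\end{definition}

\begin{definition}[strongly and weakly convex functions]
Suppose that $F(\w')\ge F(\w)+\nabla F(\w)^T(\w'-\w)+\frac\mu2\|\w'-\w\|^2$ for
all $\w,\w'$. Then $F$ is $\mu$-strongly convex if $\mu>0$, convex if $\mu=0$,
and $c$-weakly convex if $\mu=-c<0$.
\end{definition}

\section{Memory-Based Distributed SGD}
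Algorithm~\ref{alg:mdsgd} is the method studied by ZGL. Worker $k$ holds a
momentum vector $\g_{t,k}$ and a memory $\u_{t,k}$. The mask $\m_{t,k}$ selects
the coordinates that it sends.

\begin{algorithm}[htb]
\caption{M-DSGD with momentum}\label{alg:mdsgd}
\begin{algorithmic}[1]
\STATE Input: $\w_0$, $\beta\in[0,1)$, batch size $b$, learning rates
$\eta_t\ge0$; all $\g_{-1,k}$ and $\u_{0,k}$ are zero.
\FOR{$t=0,1,\ldots,T-1$}
\FOR{each worker $k=1,\ldots,p$}
\STATE Draw a mini-batch $\IM_{t,k}$ of size $b$ and set
$\d_{t,k}=\frac1{pb}\sum_{\zeta\in\IM_{t,k}}\nabla f(\w_t;\zeta)$;
\STATE $\g_{t,k}=\beta\g_{t-1,k}+\d_{t,k}$;
\STATE Choose $\m_{t,k}\in\{0,1\}^d$ and set
$\u_{t+1,k}=(\1-\m_{t,k})\odot(\g_{t,k}+\u_{t,k})$;
\ENDFOR
\STATE $\w_{t+1}=\w_t-\eta_t\sum_{k=1}^p\m_{t,k}\odot(\g_{t,k}+\u_{t,k})$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\d_t$, $\tilde\g_t$ and $\tilde\u_t$ be the sums over $k$ of $\d_{t,k}$,
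$\g_{t,k}$ and $\u_{t,k}$. Let $\FM_t$ be the history before iteration $t$,
which determines $\w_t$, $\tilde\g_{t-1}$ and $\tilde\u_t$. Sampling is
unbiased: $\EB[\d_t|\FM_t]=\nabla F(\w_t)$.

\subsection{Relation to Existing Analyses}
Subtracting the memory from the iterate is the device of \citet{stich} and
\citet{karimireddy}. The corresponding shift for momentum appears in
\citet{ghadimi}. \citet{shi} use both shifts for a method with global momentum
and a constant learning rate, where there is no drift.

For varying learning rates, the drift can be avoided by changing the algorithm.
\citet{stich} place the learning rate inside the memory. So do
\citet{parshakova}, who obtain an $\OM(\log T/\sqrt T)$ convex rate with
momentum. \citet{zheng} rescale the memory when the learning rate changes, and
the bound on the memory then involves ratios of past learning
rates~\citep{phuong}. In Algorithm~\ref{alg:mdsgd} the memory recursion contains
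no learning rate. This makes the memory easy to bound, but leaves a drift to be
handled.

\section{Transformation Equation}
The sent and stored parts of $\g_{t,k}+\u_{t,k}$ add up to the whole vector. So,
for any masks,
\begin{align}\label{eq:balance}
  \w_{t+1}-\eta_t\tilde\u_{t+1}=\w_t-\eta_t(\tilde\g_t+\tilde\u_t).
\end{align}
When $\beta=0$, the point $\z_t=\w_t-\eta_t\tilde\u_t$ therefore satisfies
\[
  \z_{t+1}=\underbrace{\z_t-\eta_t\d_t}_{\text{SGD step}}
  +\underbrace{(\eta_t-\eta_{t+1})\tilde\u_{t+1}}_{\text{drift}} .
\]
Smoothness is needed to show that the SGD step decreases $F$. For the drift we
only need to limit the increase of $F$, and Lipschitz continuity is enough. The
next theorem applies this observation to arbitrary random sequences
$\w_t,\z_t,\d_t,\e_t$.

\begin{theorem}[Transformation]\label{thm:transformation}
Let $F$ be $L$-smooth with a $G$-bounded stochastic gradient. Let
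$\gamma_t\ge0$ and $\alpha_t$ be numbers. Suppose that $\z_0=\w_0$ and, for all
$t\ge0$,
\begin{align}
  &\z_{t+1}=\z_t-\gamma_t\d_t+\alpha_t\e_t,\label{eq:transformation}\\
  &\EB[\d_t|\w_t,\z_t]=\nabla F(\w_t),\qquad \EB\|\d_t\|^2\le D^2,\qquad
   \EB\|\e_t\|\le E,\label{eq:moments}\\
  &\EB\|\z_t-\w_t\|^2\le A\gamma_t^2,\qquad |\alpha_t|\le\delta\gamma_t^2.
   \label{eq:small}
\end{align}
Then, with $C=LG\sqrt A+GE\delta+LD^2/2$,
\begin{align}\label{eq:main}
  \sum_{t=0}^{T-1}\gamma_t\EB\|\nabla F(\w_t)\|^2
  \le F(\w_0)-F(\w^*)+C\sum_{t=0}^{T-1}\gamma_t^2 .
\end{align}
\end{theorem}

\begin{proof}
Since $F$ is $G$-Lipschitz and $L$-smooth,
\[
  F(\z_{t+1})-G\|\alpha_t\e_t\|\;\le\;F(\z_t-\gamma_t\d_t)\;\le\;
  F(\z_t)-\gamma_t\nabla F(\z_t)^T\d_t+\tfrac L2\gamma_t^2\|\d_t\|^2 .
\]
Since $\d_t$ is unbiased, $\nabla F$ is $L$-Lipschitz and $\|\nabla F\|\le G$,
\[
  \EB[\nabla F(\z_t)^T\d_t]=\EB[\nabla F(\z_t)^T\nabla F(\w_t)]
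  \;\ge\;\EB\|\nabla F(\w_t)\|^2-LG\,\EB\|\z_t-\w_t\| .
\]
Take expectations in the first line, insert the second and sum over $t$. As
$F(\z_T)\ge F(\w^*)$,
\begin{align}\label{eq:raw}
  \sum_{t<T}\gamma_t\EB\|\nabla F(\w_t)\|^2\le F(\w_0)-F(\w^*)
  +\sum_{t<T}\Big(LG\gamma_t\EB\|\z_t-\w_t\|+GE|\alpha_t|
  +\tfrac L2D^2\gamma_t^2\Big).
\end{align}
By (\ref{eq:small}), the $t$th summand on the right is at most $C\gamma_t^2$.
\end{proof}

ZGL assume in addition that $\EB\|\e_t\|^2\le E^2$ and $\delta\gamma_t^2\le Q$,
and their constant is
\[
  LG\sqrt A+GE\delta+L(D^2+E^2Q\delta)\;\ge\;C .
\]
They also take $\w_t$ from Algorithm~\ref{alg:mdsgd}, and $\z_t$ to be a linear
combination of the vectors $\w_i,\u_{i,k},\g_{i,k}$ with $i\le t$. So
Theorem~\ref{thm:transformation} contains their theorem. Note also that
(\ref{eq:raw}) does not use (\ref{eq:small}).

We read the bounds of ZGL in full expectation, and we have written out two
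conventions that they leave implicit: $\z_0=\w_0$, and $\d_t$ stays unbiased
when $\z_t$ is given along with $\w_t$. Both hold for every sequence they
construct. Neither restricts the result, since the following example shows that
their bound fails if either one is dropped.

\subsection{Remarks on the Statement}
The examples here are not used later. Let $d=1$, and let $F(w)=w^2/2$ for
$|w|\le1$ and $F(w)=|w|-1/2$ otherwise. Then $L=1$ and $w^*=0$.

\paragraph{The two conventions are necessary.}
Let $\beta=0$ and $w_0=0$. Two workers hold the losses $F(w)+w$ and $F(w)-w$, so
$G=2$ is valid and their vectors at $w=0$ are $1/2$ and $-1/2$. Let $N\ge2$ be
an integer and $\xi$ a uniform random sign. In iteration $0$, both workers store
their vectors if $\xi=1$, and both send otherwise. Thus
$\xi=4u_{1,1}-2g_{0,1}$. In iteration $N$, only the worker with vector $-\xi/2$
sends, and $\eta_N=6$. In all other iterations both send. Then $w_t=0$ for
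$t\le N$ and $w_{N+1}=3\xi$. Run $N^3$ more iterations with $\eta_t=N^{-3}$,
during which $F'(w_t)=\xi$.

Define $z_t$ by (\ref{eq:transformation}) with $z_0=0$, no drift, and
\[
  (\gamma_t,d_t)=(N^{-2},0)\ \text{ for } t=0,\qquad
  (N^{-2},-3N\xi)\ \text{ for } 1\le t\le N,\qquad
  (N^{-3},\xi)\ \text{ for } t>N .
\]
Each $z_t$ is a fixed multiple of $\xi$, hence an admissible linear combination,
and $\EB[d_t|w_t]=F'(w_t)$. The gap $|z_t-w_t|$ is at most $3$ for $t\le N$ and
at most $N^{-3}/2$ afterwards. So we may take $\sqrt A=3N^2$ and $D=3N$. The left
side of (\ref{eq:main}) equals $1$, while the right side is $\OM(1/N)$ with
either constant. Thus conditioning on $w_t$ alone is not enough. For the other
convention, fix $\xi=1$ and take $z_t=6g_{0,1}=3$ and $d_t=0$ for $t\le N$. Now
only $z_0=w_0$ fails, and the same contradiction follows.

\paragraph{No term of $C$ can be reduced.}
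Use exact gradients, so that $G=D=1$. First take no drift,
$w_0=z_0=1/2$ and $\gamma_0=2$, and for $t\ge1$ take $\gamma_t=1$, $w_t=(-1)^t$
and $z_t=w_t/2$. Then $LG\sqrt A=LD^2/2=1/2$, and both sides of (\ref{eq:main})
are $T+\OM(1)$. Next take $w_t=z_t=e_t=1$ and $\alpha_t=\gamma_t=1/\delta$, with
$A=0$ and $E=1$. The left side equals $GE\delta\sum_t\gamma_t^2$, and the ratio
of the two sides tends to $1$ as $T\to\infty$ and then $\delta\to\infty$. So
multiplying any one term of $C$ by a factor below $1$ makes the theorem false.

\section{Convergence}
We return to Algorithm~\ref{alg:mdsgd}. In this section we assume
$\rms{\d_t}\le G$ and $\rms{\tilde\u_t}\le U$ for all $t$. The first bound
follows from a $G$-bounded stochastic gradient and implies
$\rms{\nabla F(\w_t)}\le G$. It concerns only the iterates, which matters
because no strongly convex function has a bounded gradient on all of $\RB^d$.
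Put
\[
  R=\frac{\beta G}{1-\beta}+U\;\le\;
  \bar R=\sqrt{\frac{2G^2\beta^2}{(1-\beta)^2}+2U^2}.
\]
The constants of ZGL are expressed through $\bar R$. The next lemma gives their
auxiliary sequence, with their parameter $\rho_t$ written as
$-\beta\gamma_{t+1}$.

\begin{lemma}\label{lem:z}
Suppose $\eta_t=\gamma_t-\beta\gamma_{t+1}$ with $\gamma_t\ge0$. Set
$\z_t=\w_t-\beta\gamma_t\tilde\g_{t-1}-\eta_t\tilde\u_t$ and
$\alpha_t=\eta_t-\eta_{t+1}$. Then $\z_0=\w_0$, the history $\FM_t$ determines
$\z_t$, and
\[
  \z_{t+1}=\z_t-\gamma_t\d_t+\alpha_t\tilde\u_{t+1},\qquad
  \rms{\z_t-\w_t}\le\frac{\beta G}{1-\beta}\gamma_t+U\eta_t\le R\gamma_t .
\]
\end{lemma}

\begin{proof}
The first two claims hold by definition. By
$\tilde\g_t=\beta\tilde\g_{t-1}+\d_t$ and (\ref{eq:balance}),
\[
  \z_t-\gamma_t\d_t=\w_t-(\eta_t+\beta\gamma_{t+1})\tilde\g_t-\eta_t\tilde\u_t
  =\w_{t+1}-\beta\gamma_{t+1}\tilde\g_t-\eta_t\tilde\u_{t+1}
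  =\z_{t+1}-\alpha_t\tilde\u_{t+1}.
\]
The bound follows from $\rms{\tilde\g_{t-1}}\le\sum_{j\ge0}\beta^jG$ and
$\eta_t\le\gamma_t$.
\end{proof}

For convex problems we follow a squared distance instead of $F$. It is not
Lipschitz, but its tangent plane at $\z_{t+1}$ removes the drift in the same
way.

\begin{lemma}\label{lem:distance}
In the setting of Lemma~\ref{lem:z}, let $\x$ be square integrable and
determined by $\FM_0$, and put $a_t=\EB\|\z_t-\x\|^2$. Then
\[
  2\gamma_t\EB[\nabla F(\w_t)^T(\z_t-\x)]
  \le a_t-a_{t+1}+G^2\gamma_t^2+2U|\alpha_t|\sqrt{a_{t+1}} .
\]
\end{lemma}

\begin{proof}
By convexity of the squared norm,
\[
  \|\z_{t+1}-\x\|^2-2\alpha_t\tilde\u_{t+1}^T(\z_{t+1}-\x)
  \le\|\z_t-\gamma_t\d_t-\x\|^2 .
\]
Expand the right side, take expectations and apply Cauchy--Schwarz on the left.
\end{proof}

In the next two theorems we take $\x=\w^*$. Their sequences $\gamma_t$ are
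decreasing and convex, so
\begin{align}\label{eq:alpha}
  0\le\alpha_t=(\gamma_t-\gamma_{t+1})-\beta(\gamma_{t+1}-\gamma_{t+2})
  \le\gamma_t-\gamma_{t+1}.
\end{align}
The learning rates $\eta_t=\gamma_t-\beta\gamma_{t+1}$ are exactly those of ZGL.

\begin{theorem}[strongly convex case]\label{thm:strong}
Let $F$ be $L$-smooth and $\mu$-strongly convex. Take $\gamma_t=1/(\mu t)$ for
$t\ge1$ and any $\eta_0\ge0$. If $\EB\|\z_t-\w^*\|^2\le B^2$ for all $t$, then,
with $K=2LBR+2\mu UB+G^2$,
\[
  \frac1{\lceil T/2\rceil}\sum_{t=\lfloor T/2\rfloor}^{T-1}
  \EB[F(\w_t)-F(\w^*)]\le\frac{2K+2GR}{\mu T}.
\]
\end{theorem}

\begin{proof}
For $T\le3$ it suffices that
$F(\w)-F(\w^*)\le\|\nabla F(\w)\|^2/(2\mu)$ and $K\ge G^2$. Let $T\ge4$. For
$t\ge1$, put $\Delta_t=\EB F(\z_t)-F(\w^*)$ and $V_t=\mu(t-1)a_t$. Replacing
$\nabla F(\w_t)$ by $\nabla F(\z_t)$ and using strong convexity gives
\[
  \EB[\nabla F(\w_t)^T(\z_t-\w^*)]\ge\Delta_t+\tfrac\mu2a_t-LBR\gamma_t .
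\]
By (\ref{eq:alpha}), $|\alpha_t|\le\mu\gamma_t^2$. So Lemma~\ref{lem:distance},
divided by $\gamma_t$, yields
\begin{align}\label{eq:V}
  2\Delta_t\le V_t-V_{t+1}+\frac K{\mu t}.
\end{align}
Since $2\Delta_t\ge\mu a_t\ge V_t/t$, we get
$V_{t+1}\le(1-\frac1t)V_t+\frac1t\cdot\frac K\mu$. As $V_1=0$, it follows that
$V_t\le K/\mu$ for all $t$.

By convexity of $1/t$, its mean over $\lfloor T/2\rfloor\le t<T$ is at most the
mean of its two end values, which is at most $\frac3{2(T-1)}\le\frac2T$.
Averaging (\ref{eq:V}) over this range therefore bounds the mean of $\Delta_t$
by $2K/(\mu T)$. Finally,
$\EB[F(\w_t)-F(\z_t)]\le\EB[\nabla F(\w_t)^T(\w_t-\z_t)]\le GR/(\mu t)$, and the
mean of this bound is at most $2GR/(\mu T)$.
\end{proof}

The numerator in ZGL is $3\bar K+2G\bar R$, where
$\bar K=\max\{4G^2,\,2LB\bar R+2\mu UB+2G^2+2U^2\}\ge K$. Bounding the distance
first and then summing over a suffix follows \citet{rakhlin}.

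\begin{theorem}[convex case]\label{thm:convex}
Let $F$ be convex and take $\gamma_t=1/\sqrt{t+1}$. If
$\EB\|\z_t-\w^*\|^2\le B^2$ for all $t$, then
\[
  \sum_{t=0}^{T-1}\frac2{\sqrt{t+1}}\EB[F(\w_t)-F(\w^*)]
  \le\|\w_0-\w^*\|^2+\sum_{t=0}^{T-1}\frac{2GR+UB+G^2}{t+1}.
\]
\end{theorem}

\begin{proof}
Convexity gives
$\EB[\nabla F(\w_t)^T(\z_t-\w^*)]\ge\EB[F(\w_t)-F(\w^*)]-GR\gamma_t$, and
(\ref{eq:alpha}) gives $|\alpha_t|\le\gamma_t^2/2$. Insert both in
Lemma~\ref{lem:distance} and sum.
\end{proof}

The corresponding constant in ZGL is $2G\bar R+2UB+2G^2+2U^2$.

\begin{theorem}[non-convex case]\label{thm:nonconvex}
Let $F$ be $L$-smooth with a $G$-bounded stochastic gradient. Let
$\{\eta_t\}_{t\ge0}$ be any non-increasing learning rates, and put
$\gamma_t=\sum_{j\ge0}\beta^j\eta_{t+j}$. Then
\[
  \sum_{t=0}^{T-1}\gamma_t\EB\|\nabla F(\w_t)\|^2
  \le F(\w_0)-F(\w^*)+GU(\eta_0-\eta_T)+C_1\sum_{t=0}^{T-1}\eta_t^2,
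\]
where $C_1=LG^2\beta/(1-\beta)^3+LGU/(1-\beta)+LG^2/(2(1-\beta)^2)$.
\end{theorem}

\begin{proof}
We have $\eta_t=\gamma_t-\beta\gamma_{t+1}$, $\gamma_t\le\eta_t/(1-\beta)$ and
$\sum_{t<T}|\alpha_t|=\eta_0-\eta_T$. Insert Lemma~\ref{lem:z} in
(\ref{eq:raw}), with $D=G$ and $E=U$.
\end{proof}

For $\eta_t=\eta$ we have $\gamma_t=\eta/(1-\beta)$. Dividing by $T\eta$ gives
the non-convex theorem of ZGL with the same constant. More generally, since
$\gamma_t\ge\eta_t$, the weighted mean of $\EB\|\nabla F(\w_t)\|^2$ tends to
zero whenever $\eta_t$ decreases to zero and $\sum_t\eta_t=\infty$. This
includes schedules with abrupt drops, for which $|\alpha_t|=\OM(\gamma_t^2)$
fails.

\section{M-DSGD with Stagewise Learning}
Let $F$ be $c$-weakly convex, not necessarily smooth, and put $\lambda=1/(2c)$.
(ZGL call this parameter $\gamma$.) Stage $s$ runs Algorithm~\ref{alg:mdsgd} on
\[
  \phi_s(\w)=F(\w)+\frac1{2\lambda}\|\w-\tilde\w_s\|^2
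\]
for $T_s$ iterations. It starts at $\w_{s,0}=\tilde\w_s$, uses a constant
learning rate $\eta_s$, and returns
$\tilde\w_{s+1}=\frac1{T_s}\sum_{t<T_s}\w_{s,t}$. The function $\phi_s$ is
$\frac1{2\lambda}$-strongly convex, and we call its minimizer $\x_s$.

Progress is measured by the Moreau envelope
$F_\lambda(\w)=\min_{\x}\{F(\x)+\frac1{2\lambda}\|\x-\w\|^2\}$. For $\lambda<1/c$
it is differentiable, with
$\nabla F_\lambda(\tilde\w_s)=(\tilde\w_s-\x_s)/\lambda$. For this standard fact
see \citet{davis}, from whom we also take the use of $F_\lambda$ as a potential.

\begin{theorem}[stagewise case]\label{thm:stage}
Let $F$ be $c$-weakly convex with a $G$-bounded stochastic gradient. Suppose
$\rms{\w_{s,t}-\w^*}\le B$, $\rms{\tilde\u_{s,t}}\le U$ and
$\EB F(\tilde\w_s)\le\bar F$ for all $s,t$. If $\eta_s=\eta_0/(s+1)$ and
$\eta_sT_s\ge12\lambda$, then
\[
  \frac{(11+\beta)\lambda}{24\,S(S+1)}\sum_{s=0}^{S-1}(s+1)
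  \EB\|\nabla F_\lambda(\tilde\w_s)\|^2
  \le\frac{\bar F-F(\w^*)+C_2\eta_0}{S+1},
\]
where $C_2=\beta H^2/(1-\beta)^2+HU+H^2/(2-2\beta)$ and $H=G+2B/\lambda$.
\end{theorem}

\begin{proof}
Since $\rms{\w_{s,t}-\tilde\w_s}\le2B$, the stochastic gradients of $\phi_s$
have rms norm at most $H$. The point $\x_s$ is known at the start of the stage.
It is square integrable, because
$\|\x_s-\tilde\w_s\|^2\le2\lambda(F(\tilde\w_s)-F(\w^*))$. So
Lemmas~\ref{lem:z} and~\ref{lem:distance} apply to the stage, with $\phi_s$,
$H$, $\x_s$ in place of $F$, $G$, $\x$, and with $\gamma_t=\eta_s/(1-\beta)$ and
$\alpha_t=0$. Sum Lemma~\ref{lem:distance} over $t$, and use Lemma~\ref{lem:z}
to replace $\z_t$ by $\w_{s,t}$ on its left side:
\[
  \frac1{T_s}\sum_{t<T_s}\EB[\nabla\phi_s(\w_{s,t})^T(\w_{s,t}-\x_s)]
  \le\frac{1-\beta}{24\lambda}\EB\|\tilde\w_s-\x_s\|^2+C_2\eta_s .
\]
Strong convexity gives
$\nabla\phi_s(\w)^T(\w-\x_s)\ge\frac1{2\lambda}\|\w-\x_s\|^2$. By Jensen's
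inequality, the left side is thus at least
$\frac1{2\lambda}\EB\|\tilde\w_{s+1}-\x_s\|^2$. Using $\x_s$ as a candidate in
the minimum that defines $F_\lambda(\tilde\w_{s+1})$, we obtain
\begin{align*}
  \EB[F_\lambda(\tilde\w_{s+1})-F_\lambda(\tilde\w_s)]
  &\le\frac1{2\lambda}\EB\big[\|\tilde\w_{s+1}-\x_s\|^2-\|\tilde\w_s-\x_s\|^2\big]\\
  &\le-\frac{(11+\beta)\lambda}{24}\EB\|\nabla F_\lambda(\tilde\w_s)\|^2+C_2\eta_s .
\end{align*}
Multiply by $s+1$ and sum. With
$b_s=\EB F_\lambda(\tilde\w_s)\in[F(\w^*),\bar F]$, we have
$\sum_{s<S}(s+1)(b_s-b_{s+1})=\sum_{s<S}(b_s-b_S)\le S(\bar F-F(\w^*))$, and the
claim follows.
\end{proof}

ZGL state this bound with $(1+\beta)/4$ in place of $(11+\beta)/24$ and with
$3\hat C$ in place of $C_2$, where
\[
  \hat C=\hat G\sqrt{2\hat G^2\beta^2/(1-\beta)^4+2U^2}+\hat G^2/(2-2\beta),
  \qquad \hat G^2=2G^2+4B^2/\lambda^2 .
\]
Their bound follows from ours. Indeed $(11+\beta)/24\ge(1+\beta)/4$, and
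Cauchy--Schwarz gives $H^2\le\frac32\hat G^2$, so that $C_2\le\frac32\hat C$.

\section{Choice of the Masks}
It remains to supply the bound $U$. Suppose that
$\frac1n\sum_i\|\nabla f(\w;\zeta_i)\|^2\le G^2$ at the iterates, and that the
workers sample uniformly, either from all the data or from the parts of an equal
partition. Jensen's inequality then gives $\sum_k\EB\|\d_{t,k}\|^2\le G^2/p$.

\begin{lemma}\label{lem:memory}
Suppose each mask selects $q\ge1$ coordinates, either uniformly at random or as
the $q$ largest coordinates of $\g_{t,k}+\u_{t,k}$ in absolute value. Then
\[
  \EB\|\tilde\u_t\|^2\le\frac{4d(d-q)G^2}{(1-\beta)^2q^2}.
\]
\end{lemma}

\begin{proof}
Stack the workers' vectors into $\g_t,\u_t\in\RB^{pd}$, so that
$\rms{\g_t}\le G/(\sqrt p\,(1-\beta))$. In expectation, either rule stores at
most a fraction $\theta^2=1-q/d$ of the squared norm. Hence
$\rms{\u_{t+1}}\le\theta(\rms{\g_t}+\rms{\u_t})$, and
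\[
  \rms{\tilde\u_t}\le\sqrt p\,\rms{\u_t}
  \le\frac\theta{1-\theta}\cdot\frac G{1-\beta}
  \le\frac{2d\theta}q\cdot\frac G{1-\beta}.\qedhere
\]
\end{proof}

The bound of ZGL has $2(2d+q)$ in place of $4d$. The factor $2d\theta/q$ is the
one found by \citet{karimireddy} for error feedback without momentum.

\section{Conclusion}
The bounded-gradient hypothesis makes the objective Lipschitz, so the drift in
the transformation equation can be removed before the SGD step is analyzed. The
Transformation theorem then follows from two inequalities, with fewer hypotheses
and a smaller constant. For convex problems a tangent plane plays the same role.
With the Moreau envelope for the stagewise method, this gives short and complete
proofs of all five theorems of ZGL.

\begin{thebibliography}{99}

\bibitem[Aji and Heafield(2017)]{aji}
A.~F. Aji and K.~Heafield.
Sparse communication for distributed gradient descent.
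In \emph{EMNLP}, 2017.

\bibitem[Alistarh et~al.(2018)]{alistarh}
D.~Alistarh, T.~Hoefler, M.~Johansson, N.~Konstantinov, S.~Khirirat, and C.~Renggli.
The convergence of sparsified gradient methods.
In \emph{NeurIPS}, 2018.

\bibitem[Chen et~al.(2019)]{chen}
Z.~Chen, Z.~Yuan, J.~Yi, B.~Zhou, E.~Chen, and T.~Yang.
Universal stagewise learning for non-convex problems with convergence on averaged solutions.
In \emph{ICLR}, 2019.

\bibitem[Davis and Drusvyatskiy(2019)]{davis}
D.~Davis and D.~Drusvyatskiy.
Stochastic model-based minimization of weakly convex functions.
\emph{SIAM Journal on Optimization}, 29(1), 2019.

\bibitem[Ghadimi et~al.(2015)]{ghadimi}
E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson.
Global convergence of the heavy-ball method for convex optimization.
In \emph{European Control Conference}, 2015.

\bibitem[Karimireddy et~al.(2019)]{karimireddy}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi.
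Error feedback fixes SignSGD and other gradient compression schemes.
In \emph{ICML}, 2019.

\bibitem[Lin et~al.(2018)]{lin}
Y.~Lin, S.~Han, H.~Mao, Y.~Wang, and W.~J. Dally.
Deep gradient compression: Reducing the communication bandwidth for distributed training.
In \emph{ICLR}, 2018.

\bibitem[Mania et~al.(2017)]{mania}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan.
Perturbed iterate analysis for asynchronous stochastic optimization.
\emph{SIAM Journal on Optimization}, 27(4), 2017.

\bibitem[Parshakova et~al.(2026)]{parshakova}
T.~Parshakova, A.~Khaled, M.~Crawshaw, G.~Garrigos, and R.~M. Gower.
Muon does not converge on convex Lipschitz functions.
arXiv:2605.08980, 2026.

\bibitem[Phuong and Phong(2020)]{phuong}
T.~T. Phuong and L.~T. Phong.
Communication-efficient distributed SGD with error-feedback, revisited.
arXiv:2003.04706, 2020.

\bibitem[Rakhlin et~al.(2012)]{rakhlin}
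A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Making gradient descent optimal for strongly convex stochastic optimization.
In \emph{ICML}, 2012.

\bibitem[Shi et~al.(2019)]{shi}
C.-W. Shi, S.-Y. Zhao, Y.-P. Xie, H.~Gao, and W.-J. Li.
Global momentum compression for sparse communication in distributed learning.
arXiv:1905.12948, 2019 (revised version).

\bibitem[Stich et~al.(2018)]{stich}
S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi.
Sparsified SGD with memory.
In \emph{NeurIPS}, 2018.

\bibitem[Stich and Karimireddy(2019)]{stichk}
S.~U. Stich and S.~P. Karimireddy.
The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication.
arXiv:1909.05350, 2019.

\bibitem[Zhao et~al.(2019)]{zhao}
S.-Y. Zhao, H.~Gao, and W.-J. Li.
On the convergence of memory-based distributed SGD.
arXiv:1905.12960, 2019.

\bibitem[Zheng et~al.(2019)]{zheng}
S.~Zheng, Z.~Huang, and J.~T. Kwok.
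Communication-efficient distributed blockwise momentum SGD with error-feedback.
arXiv:1905.10936, 2019.

\end{thebibliography}
\end{document}
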